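\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Final state observability from discrete sets]{Final state observability from discrete sets for the Gau{\ss}--Weierstra{\ss} and the Ornstein--Uhlenbeck semigroup}
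\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many point sensors are needed for a final state observability estimate on $C_b(\R^d)$, $d\geq2$. For the Gau{\ss}--Weierstra{\ss} semigroup and time $T$, every large ball of radius $R$ must contain at least $c_d(R^2/T)^{d-1}$ sensors, and at least $(1-o(1))R^2\log R/T$ if $d=2$. Thus no uniformly discrete set suffices, however long one observes. Conversely, for every non-decreasing $\rho>0$ with $\int_1^\infty(R\rho(R))^{-1/(d-1)}\dd R<\infty$ we construct a set which has at most $R^d\rho(R)$ points within distance $R$ of the origin and yields the estimate for all times. Hence the critical growth exponent is $2d-2$, the lower bounds cannot be improved by any unbounded factor, and in the plane the growth $R^2(\log R)^\beta$ is possible if and only if $\beta>1$. For the Ornstein--Uhlenbeck semigroup, observed in the supremum norm in time, the critical exponent is again $2d-2$.
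\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $d\geq2$, let $(S_t)_{t\geq0}$ be the Gau{\ss}--Weierstra{\ss} semigroup on $C_b(\R^d)$, and let $T>0$ and $r\in[1,\infty]$. We call a non-empty set $\Omega\subseteq\R^d$ a \emph{$(T,r)$-observation set} if there is $C_\obs\geq0$ such that
\begin{equation}\label{eq:obs}
\norm{S_Tf}_\infty\leq C_\obs\Bigl\lVert t\mapsto\sup_{y\in\Omega}\abs{S_tf(y)}\Bigr\rVert_{L_r(0,T)}\qquad(f\in C_b(\R^d)),
\tag{OBS}
\end{equation}
and we use the same terminology for the Ornstein--Uhlenbeck semigroup. Kruse and Seifert \cite[Section 4]{KS} proved \eqref{eq:obs} for both semigroups when $\Omega$ is thick, i.e.\ fills a fixed proportion of the volume of every cube of some fixed size. For the heat equation with observation in $L_2(\Omega)$, thickness is also necessary \cite{EV,WWZZ}. On $C_b(\R^d)$, however, point evaluations are bounded, so $\Omega$ may just as well be a discrete array of sensors. The natural measure of its size is then the counting function
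\[
n_\Omega(R)\coloneqq\#\{y\in\Omega\mid\abs{y}\leq R\},
\]
and we ask how slowly $n_\Omega$ can grow.

Null sets have been used for observation before. On an interval one well chosen point is enough \cite{Dol}, while on bounded domains of higher dimension finitely many points never are \cite[Proposition 3.3]{GLMO}. Positive results in higher dimensions concern sets of positive Hausdorff content of a suitable kind \cite{BM,GLMO}, on $\R^d$ sets which are thick with respect to such a content \cite{HWW}, and product sets in a cube, among them countable ones with accumulation points \cite[Section 3]{GLMO}. None of these higher-dimensional sets is locally finite. Lattices in $\R^d$ give estimates with a remainder term \cite{WWZ}, or for non-negative solutions \cite{WZZ}. Moreover, functions of a fixed bandwidth can be recovered from their heat flow on suitable uniformly discrete sets, see \cite{UZ} for the line and \cite{Zlo} for the plane. We are not aware of an earlier example of a locally finite observation set in dimension $d\geq2$, or of a lower bound for $n_\Omega$ that exceeds the volume.

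Our answer is expressed through
\[
\Psi_d(R)\coloneqq\begin{cases}R^2\log R&\text{if }d=2,\\ R^{2d-2}&\text{if }d\geq3.\end{cases}
\]
First, every $(T,r)$-observation set for the Gau{\ss}--Weierstra{\ss} semigroup satisfies
\[
\liminf_{R\to\infty}\frac{n_\Omega(R)}{\Psi_d(R)}\geq\frac{c_d}{T^{d-1}},\qquad\text{where }c_d>0\text{ and }c_2=1
\]
(Theorem \ref{thm:lower}). Second, if $\rho>0$ is non-decreasing and
\begin{equation}\label{eq:int}
\int_1^\infty\frac{\mathrm{d}R}{(R\rho(R))^{1/(d-1)}}<\infty,
\tag{INT}
\end{equation}
then there is a set with $n_\Omega(R)\leq R^d\rho(R)$ which is an observation set for this semigroup for all $T$ and $r$ (Theorem \ref{thm:upper}). So the critical exponent is $2d-2$. More precisely, observability for all times forces $n_\Omega/\Psi_d\to\infty$, but does not force any rate of divergence. In the plane, $n_\Omega(R)=O(R^2(\log R)^\beta)$ is possible exactly for $\beta>1$ (Corollary \ref{cor:sharp}). Third, the Ornstein--Uhlenbeck semigroup has the same critical exponent for $r=\infty$ (Theorem \ref{thm:OU}). We do not show that \eqref{eq:int} is necessary, and for $d\geq3$ our two bounds on the growth for \emph{all} large $R$ differ by a power of $\log R$.

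The exponent can be guessed as follows. During time $T$, the frequency $\lambda=R/T$ is damped about as much as the heat kernel is at distance $R$. It therefore has to be detected within that distance. In a ball of radius $R$ the solutions of $-\Delta v=\lambda^2v$ have about $(\lambda R)^{d-1}$ degrees of freedom, and a sensor sees only one of them.

The paper proceeds as follows. Section \ref{sec:prelim} collects the tools. Section \ref{sec:lower} derives the lower bound from a vector-valued M\"untz inequality, and Section \ref{sec:upper} builds the sparse sets from rescaled pieces of one Diophantine periodic set. The Ornstein--Uhlenbeck semigroup is treated in Section \ref{sec:OU}, and Section \ref{sec:control} gives the dual statement on point actuators.

\section{Observation Sets}\label{sec:prelim}

Functions are complex-valued. The letters $c,C$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on $d$. With $k_t(x)\coloneqq(4\pi t)^{-d/2}\e^{-\abs{x}^2/(4t)}$, the Gau{\ss}--Weierstra{\ss} semigroup and the Ornstein--Uhlenbeck semigroup are the contraction semigroups on $C_b(\R^d)$ given for $t>0$ by
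\begin{equation}\label{eq:semigroups}
S_tf\coloneqq k_t*f,\qquad U_tf(x)\coloneqq(S_{s(t)}f)(\e^{-t}x),\quad s(t)\coloneqq\tfrac14(1-\e^{-2t}).
\end{equation}
Let $(V_t)_{t\geq0}$ be either of them. When the semigroup and $\Omega$ are clear, we abbreviate
\[
[f]_T\coloneqq\sup\{\abs{V_tf(y)}\mid t\in[0,T],\ y\in\Omega\}.
\]
The map $t\mapsto\sup_\Omega\abs{V_tf}$ is lower semi-continuous, so $[f]_T$ is its $L_\infty(0,T)$-norm. By H\"older's inequality, \eqref{eq:obs} is strongest for $r=1$ and weakest for $r=\infty$.

Fix $\chi\in C_c^\infty(\R^d)$, radial, with $0\leq\chi\leq1$, $\chi(\xi)=1$ for $\abs\xi\leq1/2$ and $\chi(\xi)=0$ for $\abs\xi\geq1$. Let $P_\lambda$ be the Fourier multiplier with symbol $\chi(\cdot/\lambda)$. By \cite[Subsections 4.2 and 4.3]{KS}, both semigroups satisfy
\begin{equation}\label{eq:diss}
\norm{(I-P_\lambda)V_tf}_\infty\leq d_2\e^{-d_3\lambda^2t}\norm f_\infty\qquad(\lambda,t>0,\ f\in C_b(\R^d))
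\tag{DISS}
\end{equation}
with constants $d_2,d_3>0$.

\begin{lemma}\label{lem:UP}
Let $a>0$, $\sigma\in(0,1]$, and let $E\subseteq\R$ be a closed set which meets every interval of length $a$ in measure at least $\sigma a$. Then
\[
\norm g_\infty\leq(C/\sigma)^{C(a\lambda+1)}\Bigl(\sup_{x\in E\times\R^{d-1}}\abs{g(x)}+2\norm{(I-P_\lambda)g}_\infty\Bigr)\qquad(\lambda>0,\ g\in C_b(\R^d)).
\]
\end{lemma}

\begin{proof}
Kovrijkine's form of the Logvinenko--Sereda theorem \cite[Theorem 1]{Kov} states that $\norm v_{L_\infty(\R)}\leq(C/\sigma)^{C(a\lambda+1)}\norm v_{L_\infty(E)}$ for bounded $v$ with spectrum in $[-\lambda,\lambda]$. Apply it to $P_\lambda g$ on each line parallel to the first axis, and use the triangle inequality twice.
\end{proof}

The next lemma is the iteration of Lebeau and Robbiano \cite{LR}, in the direct form of Miller \cite{Mil}.

\begin{lemma}\label{lem:iteration}
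Suppose that for all large $n$ there are $\theta_n,\varepsilon_n>0$ and $a_n\geq1$ with $\sum_n\theta_n<\infty$, $\varepsilon_na_{n+1}\leq1/2$ and
\[
\norm{V_{\theta_n}f}_\infty\leq a_n[f]_{\theta_n}+\varepsilon_n\norm f_\infty\qquad(f\in C_b(\R^d)).
\]
Then $\Omega$ is a $(T,\infty)$-observation set for $(V_t)_{t\geq0}$ for every $T>0$.
\end{lemma}

\begin{proof}
Put $t_n\coloneqq\sum_{l\geq n}\theta_l$ and $x_n\coloneqq\norm{V_{t_n}f}_\infty/a_n$, and fix a large $n_1$ with $t_{n_1}\leq T$. The assumption, applied to $V_{t_{n+1}}f$, gives $x_n\leq[f]_T+x_{n+1}/2$ for $n\geq n_1$. As $(x_n)$ is bounded, $x_{n_1}\leq2[f]_T$. Thus $\norm{V_Tf}_\infty\leq2a_{n_1}[f]_T$.
\end{proof}

\begin{lemma}\label{lem:r}
For the Gau{\ss}--Weierstra{\ss} semigroup, every $(T,\infty)$-observation set is a $(2T,1)$-observation set.
\end{lemma}

\begin{proof}
Let $g\coloneqq\int_0^TS_tf\dd t$, taken pointwise. Then $[g]_T\leq\int_0^{2T}\sup_\Omega\abs{S_tf}\dd t$. Moreover, $S_{2T}f$ arises from $S_Tg$ by the Fourier multiplier $\abs\xi^2/(\e^{T\abs\xi^2}-1)$. This is a Schwartz function, so $\norm{S_{2T}f}_\infty$ is at most a constant times $\norm{S_Tg}_\infty$.
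\end{proof}

\section{A Lower Bound for the Gau{\ss}--Weierstra{\ss} Semigroup}\label{sec:lower}

M\"untz's theorem is the classical obstruction to observation by finitely many sensors on a bounded domain, cf.\ \cite[Proposition 3.3]{GLMO}. We need a version that keeps track of the number of sensors. The lemma below adapts the usual Gram determinant computation, and it can also be read off from the determinant of a Blaschke--Potapov product \cite{Pot}.

\begin{lemma}\label{lem:muntz}
Let $H$ be a Hilbert space of finite dimension $m\geq1$. Let $\mu_1,\dots,\mu_N>0$ and $b_1,\dots,b_N\in H$ be such that the functions $e_n(t)\coloneqq\e^{-\mu_nt}b_n$ are linearly independent, and let $K$ be their span in $L_2(0,\infty;H)$. If $\RE z>0$, then there is a unit vector $b\in H$ with
\[
\operatorname{dist}\bigl(\sqrt{2\RE z}\,\e^{-z(\cdot)}b,K\bigr)\leq\prod_{n=1}^N\Bigl\lvert\frac{\mu_n-z}{\mu_n+z}\Bigr\rvert^{1/m}.
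\]
\end{lemma}

\begin{proof}
Let $G$ be the Gram matrix of $(e_n)$ and $E\coloneqq\{\e^{-z(\cdot)}b\mid b\in H\}$. The projections of $e_n$ and $e_l$ onto $E^\perp$ have inner product
\[
\langle b_n,b_l\rangle\Bigl(\frac1{\mu_n+\mu_l}-\frac{2\RE z}{(\mu_n+\bar z)(\mu_l+z)}\Bigr)=\beta_n\overline{\beta_l}\,G_{nl},\qquad\beta_n\coloneqq\frac{\mu_n-z}{\mu_n+\bar z}.
\]
Hence the family formed by $(e_n)$ and an orthonormal basis of $E$ has Gram determinant $\det G\cdot\prod_n\abs{\beta_n}^2$. This determinant also equals $\det G\cdot\det G'$, where $G'$ is the Gram matrix of the projections of that basis onto $K^\perp$. Since $\det G>0$, the least eigenvalue of the $m\times m$ matrix $G'$ is at most $\prod_n\abs{\beta_n}^{2/m}$.
\end{proof}

We apply the lemma to the Dirichlet problem in a large ball. The heat flux through the sphere is counted as a finite number of additional sensors, which allows us to return to $\R^d$.

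\begin{theorem}\label{thm:lower}
Let $d\geq2$, $T>0$, $r\in[1,\infty]$, and let $\Omega\subseteq\R^d$ be a $(T,r)$-observation set for the Gau{\ss}--Weierstra{\ss} semigroup. Then
\[
\liminf_{R\to\infty}\frac{n_\Omega(R)}{\Psi_d(R)}\geq c_dT^{1-d},
\]
where $c_d>0$ depends only on $d$, and $c_2=1$.
\end{theorem}

\begin{proof}
We may assume $r=\infty$, and we only need to consider large $R$ with $n_\Omega(R)\leq R^{2d}$. Let $\lambda\coloneqq\kappa R$, where $\kappa=\kappa(d,T)>0$ is chosen at the end. In this proof $C$ may depend on $d$, $T$ and $C_\obs$.

\emph{Step 1: Reduction to a ball.} Let $\Delta_B$ be the Dirichlet Laplacian on $B\coloneqq\{\abs x<R\}$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $-\Delta_B$ in $(0,\lambda^2]$, with multiplicities, and let $X\subseteq L_2(B)$ be the span of corresponding orthonormal eigenfunctions $\varphi_n$. We may take each $\varphi_n$ to be a radial function times a spherical harmonic of some degree $l$, and then $\mu_n\geq l^2/R^2$. So the normal derivatives of the elements of $X$ lie in the space $Y$ of spherical harmonics of degree at most $\lambda R$. We equip $Y$ with the $L_2$-norm of the normalised measure on $\partial B$, and recall that $\norm\cdot_\infty\leq(\dim Y)^{1/2}\norm\cdot_Y$ on $Y$. Define
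\[
H\coloneqq\ell_2(\Omega\cap B)\oplus Y,\qquad O\colon X\to H,\quad O\varphi\coloneqq(\varphi|_{\Omega\cap B},\partial_\nu\varphi).
\]
With a constant $C_d$ depending only on $d$ we have
\begin{equation}\label{eq:dimH}
m\coloneqq\dim H\leq n_\Omega(R)+C_d\kappa^{d-1}R^{2d-2}.
\end{equation}
Elliptic regularity on the unit ball and scaling give $\norm\varphi_{C^1(\overline B)}\leq R^C\norm\varphi_2$ on $X$. Hence $\norm O\leq R^C$.

For $\varphi\in X$ extend $v(t)\coloneqq\e^{t\Delta_B}\varphi$ by zero to $\R^d$. Then $f\coloneqq v(0)\in C_b(\R^d)$, and Green's formula gives
\[
v(t,x)=S_tf(x)+\int_0^t\int_{\partial B}k_{t-s}(x-y)\,\partial_\nu v(s,y)\dd\sigma(y)\dd s,
\]
where $\sigma$ is the surface measure. As $\int_{\partial B}k_s(x-y)\dd\sigma(y)\leq Cs^{-1/2}$ uniformly in $x$ and $R$, the last term is at most $C\sup_{s\leq T}\norm{\partial_\nu v(s)}_\infty$ for $t\leq T$. Also, $v$ vanishes on $\Omega\setminus B$. Thus \eqref{eq:obs} for $f$ implies
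\begin{equation}\label{eq:ball}
\norm{\e^{T\Delta_B}\varphi}_2\leq R^C\sup_{t\in[0,T]}\norm{O\e^{t\Delta_B}\varphi}_H\qquad(\varphi\in X).
\end{equation}
In particular, the functions $\e^{-\mu_nt}O\varphi_n$ are linearly independent.

\emph{Step 2: Imitation of a non-real exponent.} Put $a\coloneqq(\log R)^2$ and $z\coloneqq a(1+\ii)$. We have
\[
\Bigl\lvert\frac{\mu-z}{\mu+z}\Bigr\rvert^2=1-\frac{4a\mu}{(\mu+a)^2+a^2}\leq\exp\Bigl(-\frac{4a\mu}{(\mu+2a)^2}\Bigr)\qquad(\mu>0).
\]
So Lemma \ref{lem:muntz} provides $\varphi\in X$ and a unit vector $b\in H$ such that
\begin{equation}\label{eq:imitate}
\bigl\lVert O\e^{t\Delta_B}\varphi-\sqrt{2a}\,\e^{-zt}b\bigr\rVert_{L_2(0,\infty;H)}\leq\delta\coloneqq\e^{-2a\Sigma/m},\qquad\Sigma\coloneqq\sum_{n=1}^N\frac{\mu_n}{(\mu_n+2a)^2}.
\end{equation}
Let $\widetilde\varphi\coloneqq\int_0^{2\pi/a}\e^{as}\e^{s\Delta_B}\varphi\dd s$. Since $\int_0^{2\pi/a}\e^{as}\e^{-zs}\dd s=0$, the Cauchy--Schwarz inequality and \eqref{eq:imitate} give $\norm{O\e^{t\Delta_B}\widetilde\varphi}_H\leq C\delta$ for all $t\geq0$. By \eqref{eq:ball}, $\norm{\e^{T\Delta_B}\widetilde\varphi}_2\leq R^C\delta$. Passing from $\varphi$ to $\widetilde\varphi$ multiplies the coefficient of $\varphi_n$ by
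\[
\int_0^{2\pi/a}\e^{(a-\mu_n)s}\dd s\geq\frac1{2\lambda^2}.
\]
Therefore $\norm{\e^{T\Delta_B}\varphi}_2\leq R^C\delta$ as well, and so $\norm{O\e^{t\Delta_B}\varphi}_H\leq R^C\delta$ for $t\geq T$. Restricting \eqref{eq:imitate} to $(T,T+1)$, we obtain $\frac12\e^{-aT}\leq R^C\delta$. Taking logarithms,
\begin{equation}\label{eq:Sigma}
2\Sigma\leq\Bigl(T+\frac C{\log R}\Bigr)m.
\end{equation}

\emph{Step 3: Counting.} By Weyl's law for the unit ball and scaling, $-\Delta_B$ has $(W_d+o(1))R^ds^{d/2}$ eigenvalues in $(0,s]$ as $R\to\infty$, uniformly in $s\geq1$. Here $W_d>0$ and $W_2=1/4$. Each $\mu_n>a^2$ contributes at least $(1+2/a)^{-2}\mu_n^{-1}$ to $\Sigma$.

If $d=2$, take $\kappa\coloneqq1$. Partial summation gives
\[
\sum_{a^2<\mu_n\leq R^2}\frac1{\mu_n}=\bigl(\tfrac14+o(1)\bigr)R^2\log\frac{R^2}{a^2}+O(R^2)=\bigl(\tfrac12+o(1)\bigr)R^2\log R.
\]
The assertion follows from \eqref{eq:Sigma} and \eqref{eq:dimH}.

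If $d\geq3$, at least $\frac12W_d(\lambda R)^d$ eigenvalues lie in $(a^2,\lambda^2]$, and each contributes at least $1/(2\lambda^2)$. Hence
\[
\tfrac12W_d\kappa^{d-2}R^{2d-2}\leq2T\bigl(n_\Omega(R)+C_d\kappa^{d-1}R^{2d-2}\bigr).
\]
For $\kappa\coloneqq W_d/(8C_dT)$ this yields $n_\Omega(R)\geq W_d\kappa^{d-2}R^{2d-2}/(8T)$.
\end{proof}

\begin{remark}
Translates of $\Omega$ satisfy \eqref{eq:obs} with the same constant, and the proof depends on $\Omega$ only through this constant. So the bound holds uniformly in the centre of the ball. Since $\Psi_d(R)/R^d\to\infty$, no uniformly discrete set is an observation set for this semigroup, for any $T$ and $r$.
\end{remark}

\section{Sparse Observation Sets for the Gau{\ss}--Weierstra{\ss} Semigroup}\label{sec:upper}

Let $J\coloneqq2^d$, $\alpha_\nu\coloneqq2^{\nu/(d+1)}$ for $\nu=1,\dots,d$, and $D\coloneqq\operatorname{diag}(\sqrt{\alpha_1},\dots,\sqrt{\alpha_d})$. Our building block is the periodic set
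\[
\Lambda\coloneqq\bigcup_{j=0}^{J-1}\Lambda_j,\qquad\Lambda_j\coloneqq D^{-1}(\Z^d+j\alpha).
\]
The numbers $1,\alpha_1,\dots,\alpha_d$ are algebraic integers and form a basis of a number field of degree $d+1$. Since a non-zero algebraic integer has norm of modulus at least $1$, we have Liouville's inequality
\begin{equation}\label{eq:liouville}
\operatorname{dist}(z\cdot\alpha,\Z)\geq c\abs z^{-d}\qquad(z\in\Z^d\setminus\{0\}).
\end{equation}

Sampling a solution on a lattice superimposes modulated copies of it, its aliases. Separating them by means of the time evolution is the idea of dynamical sampling \cite{ADK}, and is akin to the moment method \cite{FR}. We need to do this locally in space and with a cost of the right order. Each alias solves its own modulated heat equation, so we look for differential operators which cancel many aliases at once.

\subsection{Cancellation of Aliases.}

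Fix an integer $M\geq1$. Let $\calI\coloneqq\{-M,\dots,M\}^d$ and $N\coloneqq\#\calI$, so that $J<N\leq3^dM^d$. For $m\in\Z^d$ put
\[
Q(m)\coloneqq\sum_{\nu=1}^d\alpha_\nu m_\nu^2,\qquad w_m\coloneqq\e^{-2\pi\ii m\cdot\alpha},\qquad\ell_m(Z)\coloneqq Z_0+\sum_{\nu=1}^d\frac{m_\nu}MZ_\nu+\frac{Q(m)}{M^2}.
\]
For a polynomial $q\in\C[Z_0,\dots,Z_d]$ let $\norm q_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and $\norm{\ell_m}_1\leq C$ for $m\in\calI$.

\begin{lemma}\label{lem:diophantine}
There is $p=p(d)\geq2$ such that for all $E\subseteq\calI$ with $\#E>J$ and all $\zeta\in\R^{d+1}$
\[
\kappa\coloneqq\max_{m\in E}\abs{\ell_m(\zeta)}\geq c\,(\#E/N)^p.
\]
\end{lemma}

\begin{proof}
We first show that $\kappa\geq cM^{-p}$. Suppose each of the functions $m\mapsto m_\nu^2$ agreed on $E$ with an affine function. By induction on the degree, every polynomial would then agree on $E$ with a combination of the $2^d$ square-free monomials. This is impossible for $\#E>2^d$. So we may fix $\nu$ for which $m_\nu^2$ is not affine on $E$.

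Let $E_0\subseteq E$ be a maximal affinely independent subset. The affine function interpolating $m_\nu^2$ on $E_0$ differs from $m_\nu^2$ at some $m^*\in E$. By Cramer's rule there are integers $b_m$, $m\in E_0\cup\{m^*\}$, with $b_{m^*}\neq0$, $\abs{b_m}\leq CM^{d+1}$, $\sum b_m=0$ and $\sum b_mm=0$. The vector $z\coloneqq\sum b_m(m_1^2,\dots,m_d^2)\in\Z^d$ satisfies $z_\nu\neq0$ and $\abs z\leq CM^{d+3}$. Since $\sum b_m\ell_m(\zeta)=M^{-2}z\cdot\alpha$, inequality \eqref{eq:liouville} gives $\kappa\geq cM^{-p}$ with $p\coloneqq(d+1)(d+3)$.

Next, for fixed $m_2,\dots,m_d$, the expression $M^2\ell_m(\zeta)$ is a quadratic polynomial in $m_1$ with leading coefficient $\alpha_1\geq1$. Its modulus is at most $\kappa M^2$ only within distance $\sqrt\kappa M$ of a root, hence at no more than $4\sqrt\kappa M+2$ integers. Consequently
\[
\#E/N\leq2\sqrt\kappa+1/M\leq2\sqrt\kappa+C\kappa^{1/p}.
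\]
This proves the lemma if $\kappa\leq1$, and otherwise there is nothing to prove.
\end{proof}

The proof of the next lemma uses a partition of unity by products of affine functions, as in Chung--Yao interpolation \cite{CY}, but it needs no general position assumption.

\begin{lemma}\label{lem:alias}
There are polynomials $q_0,\dots,q_{J-1}$ of degree at most $N$ with $\norm{q_j}_1\leq\e^{CN}$ such that, for every $m\in\calI$, the polynomial $\sum_jw_m^jq_j-\delta_{m,0}$ is divisible by $\ell_m$.
\end{lemma}

\begin{proof}
For $E\subseteq\calI$ let $g_E\coloneqq\prod_{m\in\calI\setminus E}\ell_m$. Let $n\coloneqq\#E>J$. By Lemma \ref{lem:diophantine}, the vector $(Q(m)/M^2)_{m\in E}$ has distance at least $c(n/N)^p$ in $\ell_\infty(E)$ from the real affine functions of $m$. By the Hahn--Banach theorem there are real numbers $\beta_m$ with
\[
\sum_{m\in E}\beta_m\ell_m=1\quad\text{identically},\qquad\sum_{m\in E}\abs{\beta_m}\leq C(N/n)^p.
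\]
Hence $g_E=\sum_{m\in E}\beta_mg_{E\setminus\{m\}}$. Starting from $g_\calI=1$ and iterating, we arrive at
\[
1=\sum_{F\subseteq\calI,\ \#F=J}c_Fg_F,\qquad\sum_F\abs{c_F}\leq C^N(N^N/N!)^p\leq\e^{CN}.
\]
For $\#F=J$ define $\pi_F(w)=\sum_{j<J}\pi_{F,j}w^j$ by $\pi_F\coloneqq0$ if $0\notin F$, and otherwise by
\[
\pi_F(w)\coloneqq\prod_{m\in F\setminus\{0\}}\frac{w-w_m}{1-w_m}.
\]
Then $\pi_F(w_m)=\delta_{m,0}$ for $m\in F$, and $\abs{\pi_{F,j}}\leq CM^{dJ}$ by \eqref{eq:liouville}. The polynomials $q_j\coloneqq\sum_Fc_F\pi_{F,j}g_F$ obey the stated bounds, and
\[
\sum_jw_m^jq_j-\delta_{m,0}=\sum_Fc_F\bigl(\pi_F(w_m)-\delta_{m,0}\bigr)g_F.
\]
The terms with $m\in F$ vanish, and the others contain the factor $\ell_m$.
\end{proof}

\subsection{A Local Estimate for the Periodic Set.}

\begin{proposition}\label{prop:local}
There is $C_0=C_0(d)>0$ with the following property. Let $A\geq1$, $h>0$, $M\geq1$ an integer, and $\tau\coloneqq Ah^2M^{d-2}$. Then for all $f\in C_b(\R^d)$ and $x\in\R^d$
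\[
\abs{S_{3\tau}f(x)}\leq\e^{C_0M^d}\Bigl(\sup_{t\in[0,3\tau]}\ \sup_{\substack{y\in h\Lambda\\ \abs{y-x}\leq8AhM^{d-1}}}\abs{S_tf(y)}+\e^{-AM^d}\norm f_\infty\Bigr).
\]
\end{proposition}

\begin{proof}
By parabolic scaling we may assume $h=1$. Then $\tau\geq1$ and $\tau M^2=AM^d$. Write $u(t,y)\coloneqq S_tf(y)$.

\emph{Step 1: Test functions.} Take a probability density in $C_c^\infty(1,2)$, rescale it to $(\tau/N,2\tau/N)$, and let $\psi$ be its $N$-fold convolution power (an Ehrenpreis cut-off). Then $\psi\in C_c^\infty(\tau,2\tau)$, $\int\psi=1$, and $\norm{\psi^{(n)}}_{L_1}\leq(CN/\tau)^n$ for $0\leq n\leq N$. Put
\[
\Phi(t,y)\coloneqq\psi(t)k_{3\tau-t}(x-y),\qquad\text{so that}\quad\iint u\Phi\dd y\dd t=u(3\tau,x).
\]
We substitute for the variables $Z_\nu$ the commuting operators
\[
Z_0\coloneqq-\frac{\partial_t+\Delta_y}{4\pi^2M^2},\qquad Z_\nu\coloneqq-\frac{\ii\sqrt{\alpha_\nu}}{\pi M}\,\partial_{y_\nu}\quad(\nu=1,\dots,d),
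\]
and set $\Phi_j\coloneqq q_j(Z)\Phi$ with $q_j$ from Lemma \ref{lem:alias}. These functions are entire in $y$. We claim that
\begin{equation}\label{eq:Phi}
\abs{\Phi_j(t,y+\ii\eta)}\leq b(t)\,\tau^{-d/2}\exp\Bigl(-\frac{\abs{x-y}^2}{16\tau}+\frac{\abs\eta^2}{2\tau}\Bigr)\qquad(y,\eta\in\R^d),
\end{equation}
where $b\geq0$ is supported in $[\tau,2\tau]$ and $\int b\leq\e^{CM^d}$.

Indeed, $\partial_t+\Delta_y$ annihilates $k_{3\tau-t}(x-y)$ and its derivatives. So $Z_0^n$ only replaces $\psi$ by $(-4\pi^2M^2)^{-n}\psi^{(n)}$, whose $L_1$-norm is at most $C^N$ because $N\leq3^d\tau M^2$. For the spatial derivatives we use Cauchy's estimate on the polydisc of radius $\varrho\coloneqq M^{d-1}$ around $y+\ii\eta$. For $\abs\beta\leq N$ it produces the factor $\beta!(M\varrho)^{-\abs\beta}\leq(N/M^d)^{\abs\beta}\leq C^N$. On that polydisc, for $t\in[\tau,2\tau]$, the kernel is bounded by
\[
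\tau^{-d/2}\exp\Bigl(-\frac{\abs{x-y}^2}{16\tau}+\frac{\abs\eta^2}{2\tau}+\frac{d\varrho^2}{\tau}\Bigr).
\]
Since $\varrho^2/\tau\leq M^d$ and $\norm{q_j}_1\leq\e^{CN}$, the claim follows.

\emph{Step 2: Poisson summation.} With $\xi_m\coloneqq2\pi Dm$ we have
\begin{equation}\label{eq:poisson}
\frac1{\det D}\sum_{j<J}\int\sum_{y\in\Lambda_j}(u\Phi_j)(t,y)\dd t=\sum_{m\in\Z^d}X_m,
\end{equation}
where
\[
X_m\coloneqq\iint u\,\e^{\ii\xi_m\cdot y}\sum_{j<J}w_m^j\Phi_j\dd y\dd t.
\]
For every Schwartz function $\Xi$ supported in $[\tau,2\tau]\times\R^d$, direct computation gives
\[
(\partial_t+\Delta)(\e^{\ii\xi_m\cdot y}\Xi)=-4\pi^2M^2\e^{\ii\xi_m\cdot y}\ell_m(Z)\Xi.
\]
As $u$ solves the heat equation, integration by parts shows that $\iint u\,\e^{\ii\xi_m\cdot y}\ell_m(Z)\Xi=0$. Lemma \ref{lem:alias} now yields
\[
X_m=\delta_{m,0}\,u(3\tau,x)\qquad(m\in\calI).
\]

\emph{Step 3: Remainders.} The function $u(t,\cdot)$ is entire, and $\abs{u(t,y+\ii\eta)}\leq\e^{\abs\eta^2/(4\tau)}\norm f_\infty$ for $t\geq\tau$. Shift the $y$-integral in $X_m$ by $\ii\eta$ with $\eta\coloneqq\tau\xi_m/2$. By \eqref{eq:Phi},
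\[
\abs{X_m}\leq\e^{CM^d}\e^{-5\tau\abs{\xi_m}^2/16}\norm f_\infty\leq\e^{CM^d}\e^{-2\tau\abs m^2}\norm f_\infty.
\]
Thus $\sum_{m\notin\calI}\abs{X_m}\leq\e^{CM^d}\e^{-\tau M^2}\norm f_\infty$.

It remains to bound the left-hand side of \eqref{eq:poisson} by means of \eqref{eq:Phi}. Since $\tau\geq1$, we have $\tau^{-d/2}\sum_{y\in\Lambda}\e^{-\abs{x-y}^2/(32\tau)}\leq C$. So the points with $\abs{y-x}\leq8\tau M=8AM^{d-1}$ contribute at most $\e^{CM^d}$ times the supremum in the assertion. The other points contribute at most $\e^{CM^d}\e^{-2\tau M^2}\norm f_\infty$. None of the constants depends on $A$.
\end{proof}

\subsection{Patching Periodic Sets of Increasing Density.}

\begin{theorem}\label{thm:upper}
Let $d\geq2$, and let $\rho\colon[1,\infty)\to(0,\infty)$ be non-decreasing and satisfy \eqref{eq:int}. Then there is $\Omega\subseteq\R^d$ with
\[
n_\Omega(R)\leq R^d\rho(R)\qquad(R\geq1)
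\]
which is a $(T,r)$-observation set for the Gau{\ss}--Weierstra{\ss} semigroup for all $T>0$ and $r\in[1,\infty]$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:int} survives division of $\rho$ by a constant, so it is enough to achieve $n_\Omega(R)\leq CR^d\rho(R)$. By Lemma \ref{lem:r} it is also enough to treat $r=\infty$.

\emph{Step 1: The set.} For $n\geq0$ let
\[
h_n\coloneqq\max_{0\leq l\leq n}2^{l-n}\rho(2^l)^{-1/d}.
\]
Then $h_n\geq\rho(2^n)^{-1/d}$ and $h_n/2\leq h_{n+1}\leq h_n$. Estimating the maximum by a sum and summing first over $n\geq l$, we get
\begin{equation}\label{eq:summable}
\sum_{n\geq0}4^n(2^{-n}h_n)^{d/(d-1)}\leq C\sum_{l\geq0}2^l\bigl(2^l\rho(2^l)\bigr)^{-1/(d-1)}<\infty,
\end{equation}
where the last step uses \eqref{eq:int} and monotonicity. Let $A=A(d)\geq1$ be a constant to be fixed below, and put
\[
M_n\coloneqq\Bigl\lfloor\Bigl(\frac{2^n}{8Ah_n}\Bigr)^{1/(d-1)}\Bigr\rfloor,\qquad L_n\coloneqq M_n^d.
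\]
The sequence $(M_n)$ increases to infinity. Choose $n_0$ with $M_{n_0}\geq1$. For $n\geq n_0$ we have $L_{n+1}\leq8^dL_n$ and
\begin{equation}\label{eq:scales}
8Ah_nM_n^{d-1}\leq2^n,\qquad3Ah_n^2M_n^{d-2}\leq4^n/L_n,
\end{equation}
and $\sum_n4^n/L_n<\infty$ by \eqref{eq:summable}. Define
\[
\Omega\coloneqq\bigcup_{n\geq n_0}\{y\in h_n\Lambda\mid2^n\leq\abs y\leq2^{n+3}\}.
\]
As $h_n\leq2^n$, the $n$-th set has at most $C(2^n/h_n)^d\leq C2^{nd}\rho(2^n)$ points. Summing over $2^n\leq R$ gives $n_\Omega(R)\leq CR^d\rho(R)$.

\emph{Step 2: Points far from the origin.} Let $n\geq n_0$ and $\theta_n\coloneqq\max\{1,A/d_3\}\,4^n/L_n$. Given $\abs x\geq2^{n+1}$, choose $l\geq n$ with $2^{l+1}\leq\abs x<2^{l+2}$. All points of $h_l\Lambda$ within distance $2^n$ of $x$ belong to $\Omega$. Let $\tau\coloneqq Ah_l^2M_n^{d-2}$. Since $h_l\leq h_n$, \eqref{eq:scales} gives $3\tau\leq\theta_n$ and $8Ah_lM_n^{d-1}\leq2^n$. Proposition \ref{prop:local} with $h=h_l$ and $M=M_n$, applied to $S_{\theta_n-3\tau}f$, therefore shows
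\begin{equation}\label{eq:far}
\sup_{\abs x\geq2^{n+1}}\abs{S_{\theta_n}f(x)}\leq\e^{C_0L_n}\bigl([f]_{\theta_n}+\e^{-AL_n}\norm f_\infty\bigr).
\end{equation}

\emph{Step 3: Filling the hole.} Apply Lemma \ref{lem:UP} to $g\coloneqq S_{\theta_n}f$ with
\[
E\coloneqq\{s\in\R\mid\abs s\geq2^{n+1}\},\qquad a\coloneqq2^{n+3},\qquad\sigma\coloneqq1/2,\qquad\lambda\coloneqq2^{-n}L_n.
\]
The constant in the lemma is at most $\e^{CL_n}$, and $\norm{(I-P_\lambda)g}_\infty\leq d_2\e^{-AL_n}\norm f_\infty$ by \eqref{eq:diss}. Together with \eqref{eq:far} this gives
\[
\norm{S_{\theta_n}f}_\infty\leq\e^{C_1L_n}[f]_{\theta_n}+\e^{(C_1-A)L_n}\norm f_\infty,
\]
where $C_1>0$ depends on $d$ but not on $A$. We now fix $A\coloneqq(1+8^d)C_1+1$. Then $\e^{(C_1-A)L_n}\e^{C_1L_{n+1}}\leq\e^{-L_n}\leq1/2$. As $\sum_n\theta_n<\infty$, Lemma \ref{lem:iteration} completes the proof.
\end{proof}

To compare Theorems \ref{thm:lower} and \ref{thm:upper}, call $\Omega$ a \emph{small-time observation set} if it is a $(T,r)$-observation set for the Gau{\ss}--Weierstra{\ss} semigroup for all $T$ and $r$.

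\begin{corollary}\label{cor:sharp}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] Let $\phi\colon[1,\infty)\to(0,\infty)$. There is a small-time observation set with $\liminf_{R\to\infty}n_\Omega(R)/\phi(R)<\infty$ if and only if $\limsup_{R\to\infty}\phi(R)/\Psi_d(R)=\infty$.
\item[(b)] A small-time observation set with $n_\Omega(R)=O(R^{2d-2}(\log R)^\beta)$ exists if $\beta>d-1$. None exists if $d=2$ and $\beta\leq1$, or if $d\geq3$ and $\beta\leq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Letting $T\to0$ in Theorem \ref{thm:lower} shows that $n_\Omega/\Psi_d\to\infty$ for every small-time observation set. This proves the necessity in (a) and the negative statements in (b). For the existence in (b), take $\rho(R)\coloneqq R^{d-2}(1+\log R)^\beta$ in Theorem \ref{thm:upper}.

For the sufficiency in (a), choose $1=R_0<R_1<\dots$ tending to infinity with $\phi(R_n)\geq2^{n(d-1)}\Psi_d(R_n)$ for $n\geq1$. Let
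\[
\rho(R)\coloneqq2^{n(d-1)}R_n^{-d}\Psi_d(R_n)\qquad(R_{n-1}<R\leq R_n),
\]
and $\rho(1)\coloneqq\rho(R_1)$. This function is non-decreasing, and $(R_{n-1},R_n]$ contributes at most $2^{1-n}$ to the integral in \eqref{eq:int}. The set from Theorem \ref{thm:upper} satisfies $n_\Omega(R_n)\leq\phi(R_n)$ for all $n\geq1$.
\end{proof}

\begin{remark}
For $d\geq3$ we leave the range $0<\beta\leq d-1$ in (b) undecided. It would be settled if \eqref{eq:int} were known to be necessary in Theorem \ref{thm:upper}.
\end{remark}

\section{The Ornstein--Uhlenbeck Semigroup on $C_b(\R^d)$}\label{sec:OU}

By \eqref{eq:semigroups}, observing $(U_t)_{t\geq0}$ on $\Omega$ amounts to observing the heat flow on the moving set $\e^{-t}\Omega$. The arguments above do not cover moving sensors. We use two simpler ones, which still determine the exponent.

\begin{theorem}\label{thm:OU}
Let $d\geq2$ and consider the Ornstein--Uhlenbeck semigroup.
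\begin{enumerate}
\item[(a)] If $\Omega$ is a $(T,r)$-observation set for some $T>0$ and $r\in[1,\infty]$, then
\[
\liminf_{R\to\infty}R^{2-2d}n_\Omega(R)\geq c\,(\e^{2T}-1)^{1-d},
\]
where $c>0$ depends only on $d$.
\item[(b)] For every $\varepsilon>0$ there is $\Omega$ with $n_\Omega(R)=O(R^{2d-2+\varepsilon})$ which is a $(T,\infty)$-observation set for all $T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $N\geq1$ be an integer and $p\neq0$ a polynomial on $\R^d$ of degree at most $N$, normalised so that the maximum of $\abs p$ on $[-\sqrt N,\sqrt N]^d$ is $1$. Put $v(s,\cdot)\coloneqq p(-\ii\nabla)k_{1+s}$ for $s\in[0,1]$. This solution of the heat equation has Fourier transform $p(\xi)\e^{-(1+s)\abs\xi^2}$.

A polynomial in one variable of degree at most $N$ which is bounded by $1$ on $[-1,1]$ is bounded by $(1+2\abs w)^N$ at $w\in\C$, by Bernstein's lemma. Using this in each variable gives $\abs{p(\zeta)}\leq\e^{2\sqrt{dN}\abs\zeta}$ on $\C^d$. Shifting the Fourier inversion integral by $\ii\sqrt Ny/\abs y$, we find
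\[
\abs{v(s,y)}\leq\e^{CN-\sqrt N\abs y}\qquad(s\in[0,1],\ y\in\R^d).
\]
On the other hand, $\norm{v(1,\cdot)}_{L_1}\geq\sup_\xi\abs{p(\xi)}\e^{-2\abs\xi^2}\geq\e^{-2dN}$. If $K=K(d)$ is large, the region $\abs y\geq K\sqrt N$ carries at most half of this norm, and we obtain
\begin{equation}\label{eq:packet}
\norm{v(1,\cdot)}_\infty\geq cN^{-d/2}\e^{-2dN},\qquad\abs{v(s,y)}\leq\e^{-3dN}\quad(\abs y\geq K\sqrt N).
\end{equation}

Let $\sigma\coloneqq s(T)$, $N\coloneqq\lfloor R^2/(K^2\sigma\e^{2T})\rfloor$ and $f\coloneqq v(0,\cdot/\sqrt\sigma)$. By \eqref{eq:semigroups},
\[
U_tf(x)=v\bigl(s(t)/\sigma,\e^{-t}x/\sqrt\sigma\bigr)\qquad(t\in[0,T]).
\]
The quotient $(1+s)^Nv(s,y)/k_{1+s}(y)$ is a polynomial of degree at most $N$ in $s$ and at most $N$ in $y$. For fixed $x$, the substitution above turns it into a polynomial in $\e^{-t}$ of degree at most $3N$, with coefficients linear in $p$. So $3N+1$ linear conditions on $p$ ensure that $U_tf(x)=0$ for all $t\in[0,T]$.

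The space of polynomials $p$ has dimension greater than $N^d/d!$. If $n_\Omega(R)\leq N^{d-1}/(4\,d!)$, we can thus choose $p$ so that $U_tf$ vanishes at all points of $\Omega$ of modulus at most $R$. Then \eqref{eq:packet} gives $[f]_T\leq\e^{-3dN}$ and $\norm{U_Tf}_\infty\geq cN^{-d/2}\e^{-2dN}$. For large $R$ this contradicts \eqref{eq:obs}. Since $4\sigma\e^{2T}=\e^{2T}-1$, assertion (a) follows.

(b) Let $\gamma\coloneqq1+\varepsilon/(d-1)$. Constants may now depend on $\gamma$. For $n\geq1$ put
\[
\delta_n\coloneqq2^{-\gamma n},\qquad E_n\coloneqq2^n(2\Z+1)+[0,\delta_n],\qquad\Omega\coloneqq\bigcup_{n\geq1}\partial E_n\times\delta_n\Z^{d-1}.
\]
The $n$-th set lies in $\{\abs x\geq2^{n-1}\}$. As $\gamma(d-1)>1$, we have for $R\geq1$
\[
n_\Omega(R)\leq C\sum_{2^{n-1}\leq R}2^{-n}R\,(R/\delta_n)^{d-1}\leq CR^{(1+\gamma)(d-1)}=CR^{2d-2+\varepsilon}.
\]

Fix $n$, and let $\lambda\coloneqq1/(\sqrt d\,\delta_n)$ and $\theta_n\coloneqq2/n^2$. Consider a hyperplane $\Pi=\{s\}\times\R^{d-1}$ with $s\in\partial E_n$. By Bernstein's inequality, the tangential gradient of $P_\lambda g$ on $\Pi$ is bounded in each direction by $\lambda\sup_\Pi\abs{P_\lambda g}$. Every point of $\Pi$ is within $1/(2\lambda)$ of $\Pi\cap\Omega$. Hence $\sup_\Pi\abs{P_\lambda g}\leq2\sup_{\Pi\cap\Omega}\abs{P_\lambda g}$, and \eqref{eq:diss} gives
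\begin{equation}\label{eq:walls}
\sup_{\partial E_n\times\R^{d-1}}\abs{U_tf}\leq2[f]_{\theta_n}+C\e^{-c\theta_n/\delta_n^2}\norm f_\infty\qquad(\theta_n/2\leq t\leq\theta_n).
\end{equation}

Let $(X_t)$ be the diffusion with transition semigroup $(U_t)$, started at $x\in E_n\times\R^{d-1}$. Its first coordinate is a Markov process whose transition density at time $\delta_n^2$ is at most $(\pi(1-\e^{-2\delta_n^2}))^{-1/2}\leq1/(2\delta_n)$. So $X$ remains in its slab up to time $\theta_n/2$ with probability at most $2^{-\lfloor\theta_n/(2\delta_n^2)\rfloor}$. Stop the bounded martingale $t\mapsto(U_{\theta_n-t}f)(X_t)$ when $X$ reaches the boundary of the slab, or at time $\theta_n/2$ if this comes first. With \eqref{eq:walls} we get
\[
\sup_{E_n\times\R^{d-1}}\abs{U_{\theta_n}f}\leq2[f]_{\theta_n}+C\e^{-c\theta_n/\delta_n^2}\norm f_\infty.
\]
Lemma \ref{lem:UP} with $a=2^{n+1}$ and $\sigma=\delta_n/a$, together with \eqref{eq:diss}, now yields
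\[
\norm{U_{\theta_n}f}_\infty\leq\exp\bigl(Cn2^{(1+\gamma)n}\bigr)\Bigl([f]_{\theta_n}+\exp\bigl(-cn^{-2}2^{2\gamma n}\bigr)\norm f_\infty\Bigr).
\]
Since $2\gamma>1+\gamma$, Lemma \ref{lem:iteration} applies.
\end{proof}

\section{Null-Controllability by Point Actuators and Duality}\label{sec:control}

Let $\Omega\subseteq\R^d$ be non-empty and locally finite, and consider the system
\begin{equation}\label{eq:consys}
\partial_tz=\Delta z+\sum_{y\in\Omega}u_y(t)\delta_y,\qquad z(0)=z_0,
\tag{ConSys}
\end{equation}
where $z_0$ is a finite Borel measure on $\R^d$ and $u\in L_\infty(0,T;\ell_1(\Omega))$. Its mild solution satisfies
\begin{equation}\label{eq:duhamel}
\langle z(T),f\rangle=\langle z_0,S_Tf\rangle+\int_0^T\sum_{y\in\Omega}u_y(t)S_{T-t}f(y)\dd t\qquad(f\in C_b(\R^d)).
\end{equation}

\begin{definition}
The system \eqref{eq:consys} is \emph{cost-uniformly null-controllable in time $T$} if there is $K\geq0$ such that every $z_0$ admits a control with $\esssup_t\sum_y\abs{u_y(t)}\leq K\norm{z_0}$ and $z(T)=0$. Here $\norm{z_0}$ is the total variation norm.
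\end{definition}

\begin{corollary}
Let $d\geq2$. If \eqref{eq:consys} is cost-uniformly null-controllable in time $T$, then $\Omega$ satisfies the lower bound of Theorem \ref{thm:lower}. For the sets of Theorem \ref{thm:upper}, the system is cost-uniformly null-controllable in every time $T>0$.
\end{corollary}

\begin{proof}
This is the usual duality argument. If the system is cost-uniformly null-controllable, then \eqref{eq:duhamel} with $z_0=\delta_x$, $x\in\R^d$, gives \eqref{eq:obs} for $r=1$, and Theorem \ref{thm:lower} applies. Conversely, let \eqref{eq:obs} hold for $r=1$. Then
\[
\bigl(S_{T-t}f|_\Omega\bigr)_{t\in(0,T)}\longmapsto-\langle z_0,S_Tf\rangle\qquad(f\in C_0(\R^d))
\]
is a well-defined functional of norm at most $C_\obs\norm{z_0}$ on a subspace of $L_1(0,T;c_0(\Omega))$. A Hahn--Banach extension is represented by some $u\in L_\infty(0,T;\ell_1(\Omega))$ of the same norm, and $z(T)=0$ by \eqref{eq:duhamel}.
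\end{proof}

\end{document}
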